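# Coresets for Hybrid k-Clustering: The Size Exponent for Fixed k and Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hybrid $k$-Clustering, one places $k$ balls of radius $r$ in $\mathbb R^d$ so that the total distance from the input points to their union is minimum. Fomin, Golovach, Inamdar, Saurabh, and Zehavi introduced the problem and asked for coresets. We study coresets that may err by a factor $1\pm\varepsilon$ in both the cost and the radius. For fixed $k$, we show that the exponent of $1/\varepsilon$ in their worst-case size is $(1-2^{-k}+o(1))d$, where first $\varepsilon\to0$ and then $d\to\infty$.

The lower bound has exponent more than $(1-2^{-k})d-2$ for all $k$ and $d$, and it holds whatever error is allowed in the cost. The upper bound is independent of the number of points. It rests on a new incidence theorem for points and flats of codimension $k$, valid when $d$ is large in terms of $k$.

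## 1 Introduction

Suppose a network operator knows where its customers live and wants to compare proposals for placing $k$ transmitters of range $r$. A proposal is charged the total distance that customers must travel to get a signal. The operator would like to keep a short weighted list of customers from which any future proposal can be evaluated. The difficulty is that a proposal may cover everyone but a single customer, who then determines the whole cost. How long must the list be?

This objective is due to Fomin et al. [8]. Write $\mathsf{dist}(p,F)$ for the Euclidean distance from $p$ to $F$, and let $\mathsf{dist}_r(p,F)=\max\{\mathsf{dist}(p,F)-r,0\}$.

> **Hybrid $k$-Clustering**
>
> **Input.** A multiset $P$ of $n$ points in $\mathbb R^d$, an integer $k\ge1$, and a radius $r\ge0$.
>
> **Task.** Choose at most $k$ centers $F\subset\mathbb R^d$ minimizing $\mathsf{cost}_r(P,F)=\sum_{p\in P}\mathsf{dist}_r(p,F)$.

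The case $r=0$ is $k$-Median, and deciding whether the optimum is zero is $k$-Center. The approximation scheme of [8] relaxes both the cost and the radius, and we allow a coreset to do the same. A subset $S\subseteq P$ with nonnegative weights is an *$\varepsilon$-coreset* if every set $F$ of at most $k$ centers satisfies
$$(1-\varepsilon)\,\mathsf{cost}_{(1+\varepsilon)r}(P,F)\le \mathsf{cost}_r(S,F)\le(1+\varepsilon)\,\mathsf{cost}_{(1-\varepsilon)r}(P,F),$$
where the middle sum is weighted.

### 1.1 Our Results and Techniques

The algorithm of [8] uses grids, which have about $\varepsilon^{-d}$ points per ball. Its authors asked whether the exponential dependence on $d$ can be removed, and suggested coresets as one route. Gadekar and Inamdar [9] removed it from the running time. We show that it cannot be removed from coresets, and we determine how much of it is necessary.

Let $\chi(k,d)=\sum_{j=1}^k(d-j)2^{-j}$ for $k\le d$, and $\chi(k,d)=d$ for $k>d$. In both cases $\chi(k,d)>(1-2^{-k})d-2$.

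**Theorem 1.** *Let $k,d\ge1$ and $r>0$, and let $\varepsilon$ be sufficiently small in terms of $d$. There is a set $P\subset\mathbb R^d$ of $\Omega_d(\varepsilon^{-\chi(k,d)})$ points such that every $p\in P$ has a set $F_p$ of at most $k$ centers with*
$$\mathsf{dist}(p,F_p)>(1+\varepsilon)r\quad\text{and}\quad\mathsf{dist}(q,F_p)\le(1-\varepsilon)r\ \text{ for all }q\in P\setminus\{p\}.$$
*In particular, every $\varepsilon$-coreset of $P$ contains all of $P$.*

For $k\ge\log_2d$, this exponent is within $3$ of that of the grid. The proof gives the same bound for any finite error factor in the cost, and for the number of bits in any deterministic summary.

Our main result is that the coefficient $1-2^{-k}$ is correct.

**Theorem 2.** *For every $k\ge1$ and $\gamma>0$ there is $d_0$ with the following property. If $d\ge d_0$ and $\varepsilon$ is sufficiently small in terms of $k,\gamma,d$, then every instance of Hybrid $k$-Clustering in $\mathbb R^d$ has an $\varepsilon$-coreset of size at most $\varepsilon^{-(1-2^{-k}+\gamma)d}$.*

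Thus, in large dimension, two centers need exponent about $3d/4$, three need about $7d/8$, and so on. Theorem 2 is an existence statement, and its proof gives no explicit $d_0$.

For Theorem 1 we use $k$ levels of nested spheres. The $j$-th center covers the points that branch off from $p$ at level $j$.

For Theorem 2, suppose that $k$ balls miss a point $p$. Then they also miss the flat through $p$ orthogonal to the directions of their centers. This reduces the problem to the following theorem, whose coefficient $1-2^{-k}$ is optimal by Theorem 1.

**Theorem 3.** *For every $k\ge1$ and $\gamma>0$ there is $d_0$ such that the following holds for $d\ge d_0$ and $\delta$ sufficiently small in terms of $k,\gamma,d$. Let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$, and let $H_i$ be a flat of codimension at most $k$ through $x_i$. If $\mathsf{dist}(x_j,H_i)>\delta$ for all $j<i$, then $n\le\delta^{-(1-2^{-k}+\gamma)d}$.*

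We follow the outline that Cohen, Pohoata, and Zakharov [7] used for lines in the plane: zoom into a dense part, find coarse incidences, and refine them by Fourier analysis. Higher codimension requires two further ideas.

First, zooming may affect the $k$ normal directions unequally. We track this with a potential that weights the normal directions by $\frac12,\frac14,\dots,2^{-k}$, according to the accuracy still needed in each.

Second, coarse incidences are hard to find when the normals are correlated with the positions. We use submodularity to locate one normal direction that is almost independent of position. We then eliminate that direction and induct on $k$.

### 1.2 Related Problems

**Coresets for hybrid clustering.** The closest result is [9, Theorem 3], which states a coreset of size $2^{O(d\log(1/\varepsilon))}k\log n$ in doubling dimension $d$. The arXiv version states it with the same radius on both sides. By Corollary 4 below, such a statement needs slack in the radius, even in the plane.

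**Coresets for $k$-Center.** Grids give additive coresets of size $O_d(k\varepsilon^{-d})$, and for $k=1$ the optimal size is $\Theta_d(\varepsilon^{-(d-1)/2})$ [2, 3]. A streaming lower bound of $\Omega(k\varepsilon^{-d})$ is known when $k$ is large in terms of $d$ [4]. The first level of our construction is the classical example of points on a sphere; see [13] for a recent use. For $2\le k\ll d$, we know of no earlier bound with exponent $(1-\Omega_k(1))d$.

**Sampling.** We use sensitivity sampling [11]. Bounding sensitivities through a covering problem goes back to Varadarajan and Xiao [15], and our count is in the style of Clarkson and Shor [6]. The ladders of Section 3 are $k$-center analogues of the scatterings of Abbasi et al. [1].

**Lower bounds for incidences.** Suppose $n$ points in the unit square each lie on a line that is $\delta$-far from all the other points. Then $n\le\delta^{-3/2-o(1)}$ [7], and this exponent is sharp [14]. Lines in higher dimensions are studied in [10, 12]. Our Proposition 9 is an analogue of [7, Theorem 1.9], but we do not use that theorem.

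## 2 The Lower Bound

*Proof of Theorem 1.* Scale so that $(1-\varepsilon)r=1$, and put $\delta=2\varepsilon$. Then $1+2\delta>(1+\varepsilon)r$. Every center in $F_p$ will have the form $p+(1+2\delta)u$ for a unit vector $u$. Expanding the squared distance shows that this center is within distance $1$ of $q$ whenever
$$2\langle q-p,u\rangle\ge\|q-p\|^2+8\delta.\tag{1}$$

**Case 1: $k\le d$.** Let $R_1=1/10$ and $R_{j+1}=\sqrt{\delta R_j}$. Then $R_j/R_{j+1}=(10\delta)^{-2^{-j}}\ge2$ for $j\le k$.

The points of $P$ are the sums $z_1+\dots+z_k$ formed as follows. Given $z_1,\dots,z_{j-1}$, take the sphere of radius $R_j$ in their orthogonal complement. Let $z_j$ range over a fixed maximal $8R_{j+1}$-separated subset of this sphere. There are $\Omega_d((R_j/R_{j+1})^{d-j})$ choices at level $j$, and so $\Omega_d(\varepsilon^{-\chi(k,d)})$ sequences in total.

For $p=\sum z_j$, use the directions $u_j=-z_j/R_j$. Suppose $q=\sum z_j'$ first differs from $p$ at level $j$, and put $D=\|z_j-z_j'\|\ge8\sqrt{\delta R_j}$. The tails $t=\sum_{i>j}z_i$ and $t'=\sum_{i>j}z_i'$ have norm at most $2R_{j+1}\le D/4$. Hence $\|q-p\|\le3D/2$. Since $t\perp z_j$ and $t'\perp z_j'$,
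$$\langle q-p,u_j\rangle=\frac{D^2}{2R_j}-\frac{\langle t',z_j-z_j'\rangle}{R_j}\ge\frac{D^2}{4R_j}\ge\max\Big\{\frac52D^2,\,16\delta\Big\}.$$
This gives (1), and it also shows that $q\ne p$.

**Case 2: $k>d$.** Take a grid of side $8d\delta$ inside a ball of diameter $1/d$. Use the $d+1$ vertex directions of a regular simplex. One of them satisfies $\langle q-p,u\rangle\ge\|q-p\|/d$. This is at least both $\|q-p\|^2$ and $8\delta$, so (1) holds.

In either case, if $p\notin S$, then $\mathsf{cost}_r(S,F_p)=0<\mathsf{cost}_{(1+\varepsilon)r}(P,F_p)$. ∎

**Corollary 4.** *Fix $r>0$ and any $\alpha\ge1$.*

1. *A deterministic data structure that answers each query $F$ with a value between $\mathsf{cost}_{(1+\varepsilon)r}(P,F)/\alpha$ and $\alpha\,\mathsf{cost}_{(1-\varepsilon)r}(P,F)$ needs $\Omega_d(\varepsilon^{-\chi(k,d)})$ bits in the worst case, for small $\varepsilon$.*
2. *For $d\ge2$ and $k\ge1$, there are arbitrarily large $P$ such that no proper weighted subset $S$ satisfies $\mathsf{cost}_r(P,F)\le\alpha\,\mathsf{cost}_r(S,F)$ for all $F$.*

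*Proof.* Store any subset of the set in Theorem 1. The answer to $F_p$ is positive exactly when $p$ is present, so the answers determine the subset. For the second item, let $\varepsilon\to0$. ∎

## 3 The Coreset

In this section we derive Theorem 2 from Theorem 3. We use one known result.

**Proposition 5 ([11]).** *Every finite multiset $P\subset\mathbb R^d$ has a nonnegatively weighted subset $S$ of size $(kd/\varepsilon)^{O(1)}$ such that $\mathsf{cost}_0(S,F)\in(1\pm\varepsilon)\,\mathsf{cost}_0(P,F)$ whenever $|F|\le k$.*

This settles $r=0$, so assume $r=1$. It suffices to build a $5\varepsilon$-coreset of size $\varepsilon^{-(1-2^{-k}+O(\gamma))d}$.

### 3.1 Preprocessing

**Step 1. Far points.** Let $O$ be an optimal solution for radius $2$. Let $P_{\rm far}$ consist of the points at distance more than $2+1/\varepsilon$ from $O$. Then $|P_{\rm far}|\le\varepsilon\,\mathsf{cost}_2(P,F)$ for every $F$.

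Apply Proposition 5 to $P_{\rm far}$ to obtain $S_{\rm far}$. Sending $F$ to infinity shows that its total weight is at most $2|P_{\rm far}|$. Since $0\le\mathsf{dist}-\mathsf{dist}_\rho\le\rho$,
$$(1-\varepsilon)\,\mathsf{cost}_{1+\varepsilon}(P_{\rm far},F)-2|P_{\rm far}|\le\mathsf{cost}_1(S_{\rm far},F)\le(1+\varepsilon)\,\mathsf{cost}_{1-\varepsilon}(P_{\rm far},F)+2|P_{\rm far}|.\tag{2}$$

**Step 2. Near points.** Split the other points into $k$ groups, each in a ball of radius $3/\varepsilon$. We treat each group $G$ separately. Move its points to an $\varepsilon/4$-net $G'\subseteq G$, and let $w(p)$ be the resulting multiplicity of $p\in G'$. Note that $|G'|\le\varepsilon^{-3d}$.

For a weighted set $A$, let $W_A(F,\rho)$ be the weight of its points at distance more than $\rho$ from $F$. We abbreviate $W_{G'}$ to $W$.

### 3.2 Main Construction

Put $J=\lceil\log_2|G'|\rceil$ and $\delta=\varepsilon/(4J+4)$. A pair $(F,\rho)$ with $|F|\le k$ and $\rho\ge1/2$ *exposes* $p$ if $\mathsf{dist}(p,F)>(1+\delta)\rho$.

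A *ladder* is a sequence $p_1,p_2,\dots$ in $G'$ in which each $p_i$ is exposed by a pair $(F_i,\rho_i)$ with $\mathsf{dist}(p_j,F_i)\le\rho_i$ for all $j<i$. Let $L$ be the maximum length of a ladder. The *depth* $D(p)$ is the minimum of $W(F,\rho)$ over the pairs exposing $p$. Clearly $D(p)\ge w(p)$.

Let $\Lambda$ be a large constant times $kd\,\varepsilon^{-2}\log(|G'|+1)$. We build $S$ in two steps.

1. Scan $G'$ by nonincreasing weight, appending each point to a sequence $S_0$ if the sequence remains a ladder. Put $S_0$ into $S$, with the weights $w$.
2. Add each other $p\in G'$ independently with probability $\pi(p)=\min\{1,\Lambda w(p)/D(p)\}$, with weight $w(p)/\pi(p)$.

### 3.3 Analysis

**Lemma 6.** *We have $L\le\varepsilon^{-(1-2^{-k}+2\gamma)d}$ and $\sum_{p\in G'}w(p)/D(p)\le4L$.*

*Proof.* Given a ladder, let $H_i$ be the flat through $p_i$ orthogonal to all vectors $c-p_i$ with $c\in F_i$. The point of $H_i$ nearest to any such $c$ is $p_i$. Hence $\mathsf{dist}(p_j,H_i)>\delta\rho_i$ for $j<i$.

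In particular, $\rho_i\le6/(\varepsilon\delta)$ for $i\ge2$. So these radii fall into $O(\log(1/\delta))$ classes $[\rho,2\rho)$. In each class, all points but the last lie in $k$ balls of radius $2\rho$. Applying Theorem 3 with $\delta/2$ in each rescaled ball gives the first bound.

For the second bound, order $G'$ by nonincreasing depth. Mark each $p$ independently with probability $w(p)/(2D(p))$. Let $(F,\rho)$ attain $D(p)$. The expected number of earlier marked points at distance more than $\rho$ from $F$ is at most $W(F,\rho)/(2D(p))=1/2$. Keep a marked point $p$ if there is no such earlier point. The kept points form a ladder of expected length at least $\frac14\sum_pw(p)/D(p)$. ∎

**Lemma 7.** *With positive probability, $|S|\le10\Lambda L$ and, for all $F$ and all $\rho\ge1$,*
$$(1-\varepsilon)W_G(F,(1+\varepsilon)\rho)\le W_S(F,\rho)\le(1+\varepsilon)W_G(F,(1-\varepsilon)\rho).$$

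*Proof.* By Lemma 6 and Markov's inequality, the size bound holds with probability at least $1/2$.

Fix $F$ and $\rho\ge1/2$. An exposed point that is not chosen with certainty has weight at most $D(p)/\Lambda\le W(F,\rho)/\Lambda$ in $S$. By Bernstein's inequality,
$$|W_S(F,(1+\delta)\rho)-W(F,(1+\delta)\rho)|\le\tfrac\varepsilon2W(F,\rho)\tag{3}$$
fails with probability at most $2e^{-\Lambda\varepsilon^2/10}$. This event depends only on two subsets of $G'$, each cut out by $k$ balls. Balls have VC-dimension $d+1$, so there are at most $(|G'|+1)^{2k(d+1)}$ such pairs of subsets. Thus (3) holds for all $(F,\rho)$ with probability at least $3/4$.

The upper bound follows from (3) at radius $\rho/(1+\delta)$, since points moved by at most $\varepsilon/4$.

For the lower bound, let $W_j=W(F,(1+\delta)^j\rho)$. Since $(1+\delta)^{J+1}\le1+\varepsilon/2$, we have $W_{J+1}\ge W_G(F,(1+\varepsilon)\rho)$. There are two cases.

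- Suppose $W_j\le2W_{j+1}$ for some $0\le j\le J$. Then (3) gives $W_S(F,\rho)\ge(1-\varepsilon)W_{j+1}\ge(1-\varepsilon)W_{J+1}$.
- Otherwise $W_1\ge|G'|\,W_{J+1}$, and we may assume $W_{J+1}>0$. Then $(F,\rho)$ exposes a point $p$ of weight at least $W_{J+1}$. Either $p\in S_0$, or an earlier point of $S_0$ is at distance more than $\rho$ from $F$. Both possibilities give $W_S(F,\rho)\ge W_{J+1}$. ∎

*Proof of Theorem 2.* We have $\mathsf{cost}_t(A,F)=\int_t^\infty W_A(F,\rho)\,d\rho$. Integrating Lemma 7 over $\rho\ge1$ gives
$$(1-2\varepsilon)\,\mathsf{cost}_{1+\varepsilon}(G,F)\le\mathsf{cost}_1(S,F)\le(1+3\varepsilon)\,\mathsf{cost}_{1-\varepsilon}(G,F).$$
Summing over the groups and adding (2) shows that the union of all the chosen sets is a $5\varepsilon$-coreset. Since $10k\Lambda\le\varepsilon^{-3}$ and $d$ is large, Lemma 6 gives the required size. ∎

## 4 Points and Flats

It remains to prove Theorem 3. Throughout this section, $k$ and all tolerance parameters are fixed first. Then $d$ is taken large, and then $\delta$ is taken small.

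The constants $C,c>0$ may depend on $d$, but not on $\delta$. An exponent $O(1)$ depends on neither. We write $A\lesssim B$ for $A\le\delta^{-O(1)}B$, and $o(1)$ for a quantity of absolute value $O(1)/d$. Thus a factor $C$ is absorbed by $\lesssim$, and $\delta^{O(1)}=\delta^{o(1)d}$. Matrices carry the Frobenius norm, and $B(w)$ is the ball of radius $w$ about the origin.

### 4.1 Configurations

A *$k$-configuration* is a finite union $X$ of bounded real intervals, together with step functions
$$p\mapsto x_p\in\mathbb R^d,\qquad p\mapsto y_p\in\mathbb R^k,\qquad p\mapsto U_p\in\mathbb R^{k\times d},$$
each of norm at most $1$. The rows of $U_p$ play the role of normals. All subsets considered are finite unions of intervals. We write $|Z|$ for Lebesgue measure and $\mu(Z)=|Z|/|X|$. Define
$$\Delta(p,q)=y_q-y_p+U_p(x_q-x_p),\qquad \mathsf{inc}_X(E)=(\mu\times\mu)\{(p,q):q<p,\ \Delta(p,q)\in E\}.$$
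We abbreviate $\mathsf{inc}_X(B(w))$ to $\mathsf{inc}_X(w)$.

**Shapes.** A *shape* is a pair $\sigma=(a,Q)$, where $a\ge0$ and $Q\succeq I$ is a symmetric $k\times k$ matrix. Define $s=s(\sigma)$ by $\det Q=\delta^{-2s}$. The *length* of $\sigma$ is $\mathsf{len}\,\sigma=a+s$. We write $(a,Q)\le(a',Q')$ if $a\le a'$ and $Q\preceq Q'$.

A set is *$\sigma$-small* if all its points $p,q$ satisfy
$$\|x_p-x_q\|\le\delta^a\quad\text{and}\quad\|Q^{1/2}(U_p-U_q)\|\le1.$$
A set satisfying these bounds up to a constant factor is a union of $C$ $\sigma$-small sets. By comparing volumes, if $\sigma\le\sigma'$, then
$$\text{a $\sigma$-small set is a union of }C\delta^{-d(\mathsf{len}\,\sigma'-\mathsf{len}\,\sigma)}\text{ $\sigma'$-small sets.}\tag{4}$$

**Zooming.** Let $Z$ be $\sigma$-small, with $\mathsf{len}\,\sigma=O(1)$. Fix $o\in Z$ and set
$$x'=\delta^{-a}(x-x_o),\quad U'=Q^{1/2}(U-U_o),\quad y'=\delta^{-a}Q^{1/2}\big(y-y_o+U_o(x-x_o)\big).$$
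Then $\Delta'=\delta^{-a}Q^{1/2}\Delta$, so $\|\Delta\|\le\|\Delta'\|$.

Since $y'\in\mathbb R^k$ and $\|y'\|\lesssim1$, there is $X'\subseteq Z$ with $|X'|\gtrsim|Z|$ on which $y'$ varies by at most $1$. After a translation of $y'$, this set is a configuration, which we call a *zoom* of $Z$. A set is $(b,R)$-small in $X'$ exactly when it is $(a+b,Q^{1/2}RQ^{1/2})$-small in $X$. The values of $s$ add under this composition.

**Dropping rows.** Projecting $y$ and the columns of $U$ onto a $j$-dimensional subspace of $\mathbb R^k$ gives a $j$-configuration. A $(b,R)$-small set in it is a union of $C$ sets that are $(b,R\oplus I)$-small in the original.

### 4.2 From Coarse to Fine Incidences

For $\lambda\in\mathbb R^k$ with $\|\lambda\|=\delta^{-t}\ge1$, define the *concentration*
$$\mathsf{con}(\lambda)=\sup_{z}\mu\{p:\|x_p-z\|\le1/\|\lambda\|\}\cdot\sup_z\mu\{p:\|U_p^{\mathsf T}\lambda-z\|\le1\}.$$
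It is nonincreasing along rays. The first set here is a union of $C$ sets that are $(t,I)$-small. The second is a union of $C$ sets that are $(0,I+\lambda\lambda^{\mathsf T})$-small, and this shape has length $t+o(1)$.

We use the double large sieve of Bombieri and Iwaniec [5] in the following form. For finitely many $\xi_i\in B(T)$ and $x_j\in B(1)$ in $\mathbb R^d$, with $T\ge1$, and complex numbers $a_i,b_j$,
$$\Big|\sum_{i,j}a_ib_je^{2\pi\mathrm i\langle\xi_i,x_j\rangle}\Big|^2\le CT^d\sum_{\|\xi_i-\xi_{i'}\|_\infty\le1}|a_ia_{i'}|\sum_{\|x_j-x_{j'}\|_\infty\le1/T}|b_jb_{j'}|.$$

**Lemma 8.** *Fix $\gamma\le1$ and $\kappa,\iota,h>0$ with $\kappa+\iota\le\gamma/5$. Let $\delta\le w\le\delta^h$. Let $E$ be a centered ellipsoid with $B(\delta)\subseteq E\subseteq B(1)$, and let $E^\circ$ be its polar. Suppose that $\mathsf{inc}_X(w)\ge w^{\kappa d}$ and*
$$\mathsf{con}(\lambda)\le w^{-\iota d}\|\lambda\|^{-(1+\gamma)d}\quad\text{for all }\lambda\in E^\circ\text{ with }\|\lambda\|\ge1.$$
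*Then $\mathsf{inc}_X(E)\ge\delta^{(\kappa+\iota)d}$.*

*Proof.* Let $\nu$ be the measure $\mathsf{inc}_X(\cdot)$ on $\mathbb R^k$. We first bound its Fourier transform.

The phase $\langle\lambda,\Delta(p,q)\rangle$ is $\langle U_p^{\mathsf T}\lambda,x_q\rangle$ plus a function of $p$ plus a function of $q$. By the large sieve, the integral of $e^{-2\pi\mathrm i\langle\lambda,\Delta\rangle}$ over any product set has modulus at most $b=C(\|\lambda\|^d\,\mathsf{con}(\lambda))^{1/2}$.

Cut $X$ into $N$ consecutive blocks of equal measure. Up to measure $1/N$, the set $\{q<p\}$ is a disjoint union of at most $N$ product sets. So $|\hat\nu(\lambda)|\le Nb+1/N$ for every $N$. Together with $|\hat\nu|\le1$, this gives $|\hat\nu(\lambda)|\le3\sqrt b$.

Let $T\ge1$ be minimal with $\lambda/T\in E^\circ$, and put $A=w^{-\iota d/4}$. Since $\mathsf{con}(\lambda)\le\mathsf{con}(\lambda/T)$,
$$|\hat\nu(\lambda)|\le CA\,T^d\|\lambda\|^{-\gamma d/4}\qquad(\|\lambda\|\ge1).$$

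Fix a smooth probability density supported in $B(1/2)$ and positive on $B(1/4)$. Transport it by a linear map taking $B(1)$ to $E$, and call the result $\varphi$. Then $|\hat\varphi(\lambda)|\le CT^{-d}$.

Let $g=\nu*\varphi$ and $M=\lceil(\kappa+\iota/2)d\rceil$. Since $M+k+1\le\gamma d/4$, Fourier inversion bounds all derivatives of $g$ of order $M$ by $CA$. So the Taylor polynomial $g_0$ of $g$ at $0$, of degree $M-1$, satisfies $|g-g_0|\le CA\rho^M$ on $B(\rho)$.

The density $\varphi$ gives mass at least $cw^k$ to $wE\subseteq B(w)$. Therefore $\sup_{B(2w)}g\ge c\,\nu(B(w))\ge cw^{\kappa d}$. Since $Aw^M\le w^{(\kappa+\iota/4)d}$, we also have $\sup_{B(2w)}|g_0|\ge cw^{\kappa d}$. Rescaling and equivalence of norms on polynomials of degree below $M$ give
$$\sup_{B(\delta/2)}|g_0|\ge c(\delta/w)^Mw^{\kappa d}.$$
This dominates the remainder $CA\delta^M=C(\delta/w)^MAw^M$. Hence $g(z)\ge c\delta^M$ for some $z\in B(\delta/2)\subseteq E/2$.

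Finally, $g(z)\le C\delta^{-k}\nu(E)$. Thus $\nu(E)\ge c\delta^{M+k}\ge\delta^{(\kappa+\iota)d}$. ∎

### 4.3 Spread Configurations Have Many Incidences

A configuration is *$(\alpha,v,\eta)$-spread at scale $\delta$* if, for every shape $\sigma$ of length at most $2$, every $\sigma$-small set $Z$ satisfies
$$\mu(Z)\le\delta^{d(\alpha a+vs-\eta)}.$$
Written in powers of $\delta$, being spread at scale $\delta^h$ concerns lengths up to $2h$ and allows error $\eta h$.

**Proposition 9.** *Let $k\ge0$, $\theta>0$, and $\alpha,v\ge0$ with $\alpha+v>1$. There is $\eta>0$ such that, for large $d$ and small $\delta$, every $k$-configuration $X$ that is $(\alpha,v,\eta)$-spread at scale $\delta$ has $\mathsf{inc}_X(\delta)\ge\delta^{\theta d}$.*

We first discretize the shapes, assuming $k\ge1$. A shape is *integral* if $\delta^{-a}$ is a power of $2$ and $Q$ has integer entries. There are $\delta^{-O(1)}$ integral shapes of length at most $2$.

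Any shape can be *rounded up* to an integral one. Round $\delta^{-a}$ up to a power of $2$, round the entries of $Q$, and add $kI$. The new matrix lies between $Q$ and $(1+2k)Q$, so $a$ and $s$ change by $o(1)$.

For integral $\sigma$, partition $X$ into *$\sigma$-cells* according to the cube of the standard grid of side $1/(kd)$ that contains $(\delta^{-a}x_p,Q^{1/2}U_p)$. Cells are $\sigma$-small, and a $\sigma$-small set meets at most $C$ cells. Increasing $a$ refines the partition. Let $\sigma[p]$ be the cell of $p$, and define $f_p(\sigma)$ by
$$\mu(\sigma[p])=\delta^{d f_p(\sigma)}.$$

For integral $\sigma=(a,Q)$ and $\tau=(b,R)$, let $\sigma\vee\tau=(\max\{a,b\},Q+R)$. Let $\sigma\wedge\tau$ be the rounding of $(\min\{a,b\},2(Q^{-1}+R^{-1})^{-1})$. The identity $Q^{-1}+R^{-1}=Q^{-1}(Q+R)R^{-1}$ gives
$$s(\sigma\vee\tau)+s(\sigma\wedge\tau)=s(\sigma)+s(\tau)+o(1).\tag{5}$$

**Lemma 10.** *At least half of the points $p\in X$, which we call typical, satisfy the following for all integral shapes.*

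- **(T1)** $|\sigma[p]\cap\sigma'[p]|\gtrsim|\sigma'[p]|$ *whenever $\sigma\le\sigma'$ have length at most $2$.*
- **(T2)** $f_p(\sigma')-f_p(\sigma)\le\mathsf{len}\,\sigma'-\mathsf{len}\,\sigma+o(1)$ *for the same pairs, and $f_p(0,I)=o(1)$.*
- **(T3)** $f_p(\sigma\vee\tau)+f_p(\sigma\wedge\tau)\le f_p(\sigma)+f_p(\tau)+o(1)$ *whenever $\sigma,\tau$ have length at most $1/2$.*

*Proof.* Suppose every part of a partition $\mathcal A$ meets at most $N$ parts of a partition $\mathcal B$. Then, outside a set of $\mu$-measure $\delta^K$,
$$\mu(\mathcal A[p]\cap\mathcal B[p])\ge\delta^K\mu(\mathcal A[p])/N.\tag{6}$$
Take $K=O(1)$ large enough for a union bound over all pairs of shapes. Then (6) gives (T1). Together with (4), it gives (T2).

For (T3), let $A=\sigma[p]$, $B=\tau[p]$, and $D=(\sigma\wedge\tau)[p]$. Summing over triples of cells shows that
$$\mathbb E_p\,\frac{\mu(A\cap D)\,\mu(B\cap D)}{\mu(A\cap B\cap D)\,\mu(D)}\le1.$$
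So this ratio is at most $\delta^{-K}$ outside measure $\delta^K$. Three applications of (6) with $N=C$ give
$$\mu(A\cap D)\gtrsim\mu(A),\qquad\mu(B\cap D)\gtrsim\mu(B),\qquad\mu((\sigma\vee\tau)[p])\gtrsim\mu(A\cap B\cap D).$$
Combining these bounds proves (T3). ∎

*Proof of Proposition 9.* We induct on $k$. For $k=0$ we have $\mathsf{inc}_X(\delta)=1/2$. Let $k\ge1$.

**An extremal counterexample.** Call a pair $(\alpha,v)$ *good* if the conclusion holds for it with some exponent $\kappa<\theta$ in place of $\theta$. The good pairs form an open set, because a small change in $(\alpha,v)$ can be absorbed by halving $\eta$. A pair with $\alpha>1$ or $v>1$ is good, because by (4) no spread configuration exists for small $\eta$.

Suppose the proposition fails for $(\alpha_0,v_0)\in[0,1]^2$, and write $\alpha_0+v_0=1+2\gamma$. We may decrease $\theta$ so that $\theta\le\gamma/20$. Among the pairs in $[0,1]^2$ that are not good, choose $(\alpha,v)$ maximizing
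$$\Pi(\alpha,v)=\alpha+v+\gamma v^2.$$
Then $\alpha+v\ge1+\gamma$, and so $\alpha,v\ge\gamma$. We obtain a contradiction by showing that this pair is good.

**Parameters.** Let $\eta_1$ be given by the induction hypothesis for $k-1$, the pair $(\alpha,v)$, and the exponent $\theta/8$. Put
$$N=\lceil16/\theta\rceil,\qquad\xi=\frac{\min\{\eta_1,\theta\}}{1000Nk},\qquad m=1+2\gamma v\in[1,2],$$
$$(\alpha^\pm,v^\pm)=(\alpha\mp m\xi-\gamma\xi^2/2,\ v\pm\xi).$$
Both new pairs increase $\Pi$ by $\gamma\xi^2/2$, so both are good. Let $\kappa\in(0,\theta)$ and $\eta_2>0$ work for both. Put
$$\iota=\frac{\theta-\kappa}{20},\quad z=\frac{\gamma\xi\iota}{100},\quad\zeta=\frac{12\xi z}{\gamma},\quad h=\frac\zeta3,\quad\eta_3=\frac{h\min\{\eta_2,\iota\}}4,\quad\eta=\frac{\xi z}{100}.$$
Note that $N\zeta\le z/8$.

Let $X$ be $(\alpha,v,\eta)$-spread. Define the *excess* $e_p(\sigma)=f_p(\sigma)-\alpha a-vs$. It is at least $-\eta$ whenever $\mathsf{len}\,\sigma\le2$.

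Fix a sign. We call an integral shape $\sigma$ *stable for $p$* with this sign if every integral $\sigma'\ge\sigma$ satisfies the following. Here $\bar a$ and $\bar s$ are the increases in $a$ and $s$ from $\sigma$ to $\sigma'$.
$$f_p(\sigma')-f_p(\sigma)\ge\alpha^\pm\bar a+v^\pm\bar s-\eta_3\qquad\text{if }\bar a+\bar s\le3h,\tag{7}$$
$$f_p(\sigma')-f_p(\sigma)\ge(\alpha-\tfrac\gamma4)\bar a+(v-\tfrac\gamma4)\bar s-\eta_3\qquad\text{if }\bar a+\bar s\le\tfrac32.\tag{8}$$

**Case 1. At least half of the typical points have a stable shape of length at most $\iota$.** By pigeonholing, a set $Y$ of typical points with $\mu(Y)\gtrsim1$ shares one stable shape $\sigma$ and one sign. Some $\sigma$-cell $D$ has $|Y\cap D|\gtrsim|D|$. Let $X'$ be a zoom of $Y\cap D$. By (T2), $\mu(X')\gtrsim\delta^{\iota d}$.

A set that is small for a shape of $X'$ meets at most $C$ cells of the corresponding rounded shape $\sigma'\ge\sigma$ of $X$. Each of these cells is $\sigma'[p]$ for some $p\in Y\cap D$. So (7) and (8) bound the relative measure of the set in $X'$, with error $\eta_3+o(1)$.

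By (7), $X'$ is $(\alpha^\pm,v^\pm,\eta_2)$-spread at scale $w=\delta^h$. Hence $\mathsf{inc}_{X'}(w)\ge w^{\kappa d}$. By (8), $X'$ satisfies $\mathsf{con}(\lambda)\le w^{-\iota d}\|\lambda\|^{-(1+\gamma/2)d}$ for $1\le\|\lambda\|\le1/\delta$. Lemma 8 now gives
$$\mathsf{inc}_X(\delta)\ge\mu(X')^2\,\mathsf{inc}_{X'}(\delta)\ge\delta^{(\kappa+4\iota)d},$$
and $\kappa+4\iota<\theta$.

**Case 2. At least half of the typical points have no such shape.** Let $w=\delta^{h_1}$ be the power of $2$ in $[\delta^{z/(4Nk)},2\delta^{z/(4Nk)})$. By the choice of $\xi$,
$$\xi z\le\min\{\eta_1,\theta\}\,h_1/200.\tag{9}$$
For $\sigma=(a,Q)$, put $G_p(\sigma)=f_p(a+h_1,Q)-f_p(a,Q)$. This measures the information in the next digits of $x_p$. The following claim refines the normals while revealing little about those digits.

**Claim 11.** *Each typical $p$ without such a stable shape has integral shapes $\sigma=(a,Q)\le\sigma'=(a,Q')$ of length at most $\iota$ such that*
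$$s(\sigma')-s(\sigma)\ge kh_1,\qquad e_p(\sigma),\,e_p(\sigma')\le5\xi z,\qquad G_p(\sigma)\le G_p(\sigma')+2h_1/N.$$

*Proof.* Let $u=s-ma$. For each sign, start at $(0,I)$ and repeatedly move to a shape that violates (7) or (8). Stop as soon as $\pm u\ge z$.

We have $\alpha^\pm\ge\alpha-\gamma/4$ and $v^\pm\ge v-\gamma/4$. So each move increases $f_p$ by less than $\alpha^\pm\bar a+v^\pm\bar s$. Summing over the moves, every shape reached satisfies
$$-\eta\le e_p\le\pm\xi u-\gamma\xi^2a/2+\eta,\qquad\text{and hence}\qquad\pm u\ge\gamma\xi a/2-z/50.\tag{10}$$
Before we stop, (10) gives $a\le3z/(\gamma\xi)$, so the length is at most $3a+z\le\iota/10$. Thus a next move exists, and it reaches a shape of length at most $2$. The shapes strictly increase, so the walk ends.

Every move has length at most $\zeta$. For a violation of (7), this holds because $3h=\zeta$. A violation of (8) lowers the excess by at least $\frac\gamma4(\bar a+\bar s)$, from at most $\xi z+\eta$ to at least $-\eta$, which gives the same bound. It follows that every shape on either walk has length at most $\iota/5$ and excess at most $2\xi z$.

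Let $a^*$ be the smaller of the two final values of $a$. Let $\tau$ be the first shape on the minus walk with $a(\tau)\ge a^*$. Let $\sigma_0,\dots,\sigma_\ell$ be the shapes on the plus walk with $a\le a(\tau)$. Since moves have length at most $\zeta$, we have $a(\sigma_\ell)\ge a(\tau)-\zeta$.

If $\sigma_\ell$ ends the plus walk, then $u(\sigma_\ell)\ge z$. Otherwise $\tau$ has the same $a$ as the end of the minus walk, so $u(\tau)\le-z$. In both cases, (10) gives
$$s(\sigma_\ell)-s(\tau)\ge z-z/50-2\zeta\ge z/2.$$

Now consider the increasing chain $\tau\vee\sigma_0,\dots,\tau\vee\sigma_\ell$. All its shapes have the same $a$ and length at most $\iota$. By (T3) and (5), each has excess at most $4\xi z+\eta+o(1)\le5\xi z$.

Along the chain, $s$ grows by at least $z/2-o(1)$ in total. It grows by at most $\zeta$ per step, because $\det(A+D)/\det A$ is nonincreasing in $A\succ0$ when $D\succeq0$. We can therefore select $N+1$ shapes of the chain whose consecutive values of $s$ differ by at least $z/(4N)\ge kh_1$.

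By (T2), $0\le G_p\le2h_1$ on these shapes. So $G_p$ drops by at most $2h_1/N$ across some consecutive pair. ∎

By pigeonholing, a set $Y$ of typical points with $\mu(Y)\gtrsim1$ shares one pair $\sigma,\sigma'$ from Claim 11. Choose a $\sigma$-cell $D$ with $|Y\cap D|\gtrsim|D|$, and let $X'$ be a zoom of $Y\cap D$.

**Claim 12.** $\mathsf{inc}_{X'}(6w)\gtrsim w^{\theta d/4}$.

*Proof.* **Tiles.** The $(a+h_1,Q)$-cells inside $D$ partition it. Cut the intersection of each such cell with $X'$ into at most $Cw^{-k}$ *tiles*, on each of which $y'$ varies by at most $w$. Moving $q$ within a tile changes $\Delta'(p,q)$ by at most $2w$.

Discard the tiles with less than a $\delta^K$ fraction of the measure of their cell. Since $|X'|\gtrsim|D|$, a large enough $K=O(1)$ leaves at least half of $X'$. Split each remaining tile into an earlier and a later half of equal measure. Let $X''$ be the union of the later halves. Then $|X''|\gtrsim|D|$.

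**Classes.** The matrix $R=Q^{-1/2}Q'Q^{-1/2}\succeq I$ has determinant at least $w^{-2k}$. So it has a unit eigenvector $\omega$ with eigenvalue at least $w^{-2}$. Within a $\sigma'$-cell, $\omega^{\mathsf T}U'$ therefore varies by at most $w$.

For each $\sigma'$-cell $D'$ meeting $X''$, choose $o\in X''\cap D'$. Cut $X''\cap D'$ into at most $C/w$ *classes*, on each of which $\omega^{\mathsf T}(y'_q+U'_ox'_q)$ varies by at most $w$. Two points of one class satisfy $|\omega^{\mathsf T}\Delta'(p,q)|\le3w$.

By (T1), these cells $D'$ have total measure $\lesssim|D|$. So, as with the tiles, the classes $Z$ with $|Z|\gtrsim|D'|$ cover at least half of $X''$. Fix one such class $Z$.

**Induction inside a class.** Zoom $Z$ at the shape $(0,R)$ of $X'$, and project onto $\omega^\perp$. We have $\mu(Z)\gtrsim\delta^{d(\alpha a+vs(\sigma')+5\xi z)}$, and $X$ is spread. So the resulting $(k-1)$-configuration satisfies the spread inequality with error $6\xi z$, in powers of $\delta$, for lengths up to $3/2$. By (9), it is $(\alpha,v,\eta_1)$-spread at scale $w$.

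Apply the induction hypothesis. Since $R\succeq I$ preserves $\omega^\perp$, each pair that it supplies has $\|\Delta'\|\le4w$. Thus
$$\big|\{(p,q)\in Z^2:q<p,\ \|\Delta'(p,q)\|\le4w\}\big|\gtrsim w^{\theta d/8}|Z|^2.\tag{11}$$

**Leaving the class.** Let $T$ be a tile, and let $q\in T\cap Z$. The set $T\cap Z$ lies in one $(a+h_1,Q')$-cell. By Claim 11,
$$\frac{|T|}{|D|}\gtrsim\delta^{dG_q(\sigma)}\ge w^{2d/N}\delta^{dG_q(\sigma')}\ge w^{2d/N}\frac{|T\cap Z|}{|D'|}\gtrsim w^{\theta d/8}\frac{|T\cap Z|}{|Z|}.\tag{12}$$

Suppose $(p,q)$ is counted in (11). Then every $q'$ in the earlier half of the tile of $q$ satisfies $q'<p$ and $\|\Delta'(p,q')\|\le6w$. For fixed $p$, sum (12) over the tiles that contain such a $q$, and then integrate over $p\in Z$. The resulting pairs $(p,q')\in Z\times X'$ have measure $\gtrsim w^{\theta d/4}|Z||D|$. Summing over the classes proves the claim. ∎

We finish Case 2 with Lemma 8. Since $e_p(\sigma)\le5\xi z$ on $Y$, the configuration $X'$ also satisfies the spread inequality with error $6\xi z$, for lengths up to $3/2$. By (9), for $1\le\|\lambda\|\le1/\delta$ it has
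$$\mathsf{con}(\lambda)\le(6w)^{-\theta d/8}\|\lambda\|^{-(1+\gamma)d}.$$
Claim 12 gives $\mathsf{inc}_{X'}(6w)\ge(6w)^{\theta d/2}$. Lemma 8 then gives $\mathsf{inc}_{X'}(\delta)\ge\delta^{5\theta d/8}$. Since $\mu(X')\gtrsim\delta^{\iota d}$ and $\iota\le\theta/20$, we obtain $\mathsf{inc}_X(\delta)\ge\delta^{4\theta d/5}$.

Both cases give a fixed exponent below $\theta$. So $(\alpha,v)$ is good, a contradiction. ∎

### 4.4 Proof of Theorem 3

Assume $\gamma\le1$. It suffices to prove the bound with $2\gamma$ in place of $\gamma$.

Let the rows of $U_i$ be orthonormal normals of $H_i$ divided by $\sqrt k$, padded with zero rows. After replacing $\delta$ by $\delta/\sqrt k$, we have $\|U_i(x_j-x_i)\|>\delta$ for $j<i$. Let $X=[0,n)$, with data $(x_i,0,U_i)$ on $[i-1,i)$. Then
$$q<p\ \text{ and }\ \|\Delta(p,q)\|\le\delta\quad\Longrightarrow\quad p,q\text{ lie in the same unit interval.}\tag{13}$$

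**Step 1. Choosing a dense part.** For a shape $\sigma=(a,Q)$, let $\delta^{-2c_1}\le\dots\le\delta^{-2c_k}$ be the eigenvalues of $Q$. Put $t_i=\max\{1-a-c_i,0\}$ and $\ell(\tau)=\#\{i:t_i>\tau\}$. Define the potential
$$V(\sigma)=\sum_{i=1}^k2^{-i}t_i=\int_0^\infty(1-2^{-\ell(\tau)})\,d\tau.$$

Choose a shape $\sigma$ and a $\sigma$-small set $Z$ for which $|Z|\,\delta^{(1+\gamma)dV(\sigma)}$ is at least half of its supremum. Comparing with the shape $(0,I)$ gives
$$n\le C|Z|\,\delta^{-(1+\gamma)(1-2^{-k})d}.$$
So it suffices to show $|Z|\le\delta^{-4\theta d}$, where $\theta=\gamma/20$.

We may lower $a$ and the $c_i$ until $a+c_i\le1$ for all $i$, since this preserves both $V$ and smallness. Rotate $\mathbb R^k$ so that $Q$ is diagonal, and let $X'$ be a zoom of $Z$. The condition $\|\Delta\|\le\delta$ becomes $\Delta'\in E$, where $E$ has semi-axes $\delta^{t_i}$. By the choice of $Z$, every $Z'\subseteq X'$ that is $\sigma'$-small in $X$ satisfies
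$$|Z'|/|X'|\lesssim\delta^{(1+\gamma)d(V(\sigma)-V(\sigma'))}.\tag{14}$$

**Step 2. Bounding the concentration.** We show that $X'$ satisfies
$$\mathsf{con}(\lambda)\lesssim\|\lambda\|^{-(1+\gamma)d}\qquad(\lambda\in E^\circ,\ \|\lambda\|=\delta^{-t}\ge1).\tag{15}$$
The two factors of $\mathsf{con}(\lambda)$ correspond to the shapes $\sigma_1=(a+t,Q)$ and $\sigma_2=(a,Q+Q^{1/2}\lambda\lambda^{\mathsf T}Q^{1/2})$ of $X$. For the first,
$$V(\sigma)-V(\sigma_1)=\int_0^t(1-2^{-\ell(\tau)})\,d\tau.$$

Passing to $\sigma_2$ increases $\sum c_i$ by $t+o(1)$. Since $\lambda\in E^\circ$, we have $\|Q^{1/2}\lambda\|\le\delta^{a-1}$, so each new $c_i$ is at most $1-a+o(1)$. Thus $\sum t_i$ decreases by $t+o(1)$.

By eigenvalue interlacing for a rank-one update, each $\ell(\tau)$ decreases by $0$ or $1$. So it decreases on a set of measure $t+o(1)$, and there the integrand of $V$ drops by $2^{-\ell(\tau)}$. This quantity is nondecreasing in $\tau$, so
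$$V(\sigma)-V(\sigma_2)\ge\int_0^t2^{-\ell(\tau)}\,d\tau-o(1).$$
The two drops add up to at least $t-o(1)$. Now (14) gives (15).

**Step 3. Discarding rows.** For $1\le j\le k$, let $\eta_j$ be given by Proposition 9 for $j$ rows, the exponent $\theta$, and
$$(\alpha_j,v_j)=(1+\gamma)\,(1-2^{-j},\,2^{-j}).$$
Let $\eta=\frac12\min\{\theta,\eta_1,\dots,\eta_k\}$. The intervals $(\eta h,4h]$ with $h=(\eta/4)^i$, for $1\le i\le k+1$, are disjoint. Choose one that contains none of $t_1,\dots,t_k$, and let $j=\#\{i:t_i>4h\}$.

Choose $X''\subseteq X'$ with $|X''|\gtrsim\delta^{\eta hd}|X'|$ on which $x'$ and $y'$ vary by at most $\delta^{\eta h}/4$. On this set, $\|\Delta'\|\le\delta^{\eta h}/2\le\delta^{t_i}/2$ for all $i>j$.

Let $X^*$ be $X''$ with only its first $j$ rows. Let $E^*\subset\mathbb R^j$ have semi-axes $\delta^{t_i}/2$ for $i\le j$. Every pair counted by $\mathsf{inc}_{X^*}(E^*)$ has $\Delta'\in E$. By (13),
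$$\mathsf{inc}_{X^*}(E^*)\le1/|X''|.\tag{16}$$
If $j=0$, the left side is $1/2$, and $|Z|\le\delta^{-4\theta d}$ follows. So assume $j\ge1$.

**Step 4. Finding incidences.** Consider a shape $(b,R)$ of $X^*$ of length $b+s\le2h$, and compose $\sigma$ with $(b,R\oplus I)$. This increases $c_1,\dots,c_j$ by nonnegative amounts with sum $s$. By the choice of $h$, these remain the $j$ smallest values, and $t_1,\dots,t_j$ remain positive. So $V$ drops by at least $(1-2^{-j})b+2^{-j}s$.

By (14), $X^*$ is therefore $(\alpha_j,v_j,\eta_j)$-spread at scale $w=\delta^h$. Proposition 9 gives $\mathsf{inc}_{X^*}(w)\ge w^{\theta d}$.

Next let $\lambda\in(E^*)^\circ$ with $\|\lambda\|\ge2$. Then $\lambda/2$, padded with zeros, lies in $E^\circ$. Passing from $X'$ to $X''$ multiplies the concentration by $\lesssim w^{-2\eta d}$. So (15) shows that $X^*$ satisfies
$$\mathsf{con}(\lambda)\le w^{-2\theta d}\|\lambda\|^{-(1+\gamma)d}.$$
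The same bound is trivial for $1\le\|\lambda\|\le2$.

Lemma 8, applied with $\delta/2$, now gives $\mathsf{inc}_{X^*}(E^*)\ge(\delta/2)^{3\theta d}$. By (16), $|Z|\lesssim\delta^{-(3\theta+\eta h)d}$. Hence $|Z|\le\delta^{-4\theta d}$, as required. ∎

## 5 Conclusion and Future Directions

For fixed $k$, we determined the exponent of $1/\varepsilon$ in the size of coresets for Hybrid $k$-Clustering up to an additive $o(d)$. The radius must be relaxed, and the exponential dependence on the dimension cannot be removed. Asymptotically, each additional center halves the gap between the optimal exponent and that of the grid.

Several questions remain. We do not know whether the term $o(d)$ can be replaced by $O(1)$. Theorem 2 says nothing about small dimensions, and we do not know the exact exponent for two disks in the plane. Finally, we have not addressed the time needed to construct the coreset, or whether it can be maintained in a stream.
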